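# Weighted Empirical Processes with Random Weights: A Short Proof of Weak Convergence by Two Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of a theorem of Ahmad and Lin on the weak convergence of weighted empirical processes to a continuous Gaussian process. As in their work, the observations are independent and their average distribution is uniform. The weights, which may depend on each other, are independent of the observations and have fourth moments uniformly of order $n^{-2}$, and the conditional covariances converge in probability to constants. An elementary identity writes the process in terms of one martingale and one reverse martingale, so that tightness follows from Doob's inequality without chaining, interpolation or symmetrization. The second theorem of Ahmad and Lin follows from the first, with two of its hypotheses removed.

*AMS Subject Classification:* Primary 60F17; Secondary 60G44, 62G30.

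*Key Words and Phrases:* Weighted empirical process, random weights, tightness, martingale, reverse martingale.

## 1. Introduction.

The large sample theory of rank statistics and of robust regression estimators depends on limit theorems for the process

$$W_n(t)=\sum_{j=1}^n d_{n,j}\{I[X_{n,j}\le t]-F_{n,j}(t)\},\qquad 0\le t\le 1, \tag{1.1}$$

where the $X_{n,j}$ are independent with distribution functions $F_{n,j}$ (cf. Koul (2002)). Random regressors lead to random weights $d_{n,j}$. Ahmad and Lin (1981) proved two weak convergence theorems for this case. Here, as there, convergence is in $D[0,1]$ with the Skorokhod topology.

The difficulty is tightness. Following Shorack (1973), Ahmad and Lin interpolate $W_n$ on a grid of mesh $1/n$ and control the error by separating positive and negative weights. They then transfer a moment bound to the interpolated process and apply a moment criterion that rests on chaining. One can instead condition on the weights and quote a theorem for constant weights, as Csörgő (2018) does for multinomial weights and identically distributed observations. The work then lies in the quoted theorem, which is proved by the fluctuation inequalities of Billingsley (1968, Section 12), as in Koul (2002, Section 2.2), or by entropy bounds, as in van der Vaart and Wellner (1996, Section 2.11).

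There are also more direct methods. Marcus and Zinn (1984) obtain maximal inequalities for non-identically distributed observations by symmetrization. That method avoids chaining, but needs an independent copy of the sample, random signs, a reordering of the observations and a comparison with the original process. The elementary proof of Marckert (2008) concerns equal weights and a common distribution, and takes the invariance principle for random walks as given.

The proof in this note needs none of these constructions. It rests on the identity

$$I[U\le x]-x=E[V\mid U\wedge x]+E[V\mid U\vee x]-V,\qquad V=1-2U, \tag{1.2}$$

for $U$ uniform on $(0,1)$, where $\wedge$ and $\vee$ denote minimum and maximum. The first term on the right is a martingale in $x$, the second is a reverse martingale, and the third does not depend on $x$. These properties survive when each observation is given its own time scale $F_{n,j}$ and its own weight, of either sign. Doob's inequality therefore applies directly. The finite dimensional distributions are handled by Lyapunov's classical estimate of characteristic functions, in place of the central limit theorems for dependent variables used by Ahmad and Lin.

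The idea of obtaining tightness from a forward and a backward martingale is due to Lyons and Zheng (1988), in the setting of symmetric Markov processes. Martingales associated with empirical processes are classical (cf. Shorack and Wellner (1986)), and the first term in (1.2) is the integral of $1-x$ against the usual compensated counting process. It is also well known that, for a common distribution function $F$, $W_n/(1-F)$ is a martingale and $W_n/F$ is a reverse martingale. When the $F_{n,j}$ differ there is no common divisor, and the advantage of (1.2) is that it needs none. I am not aware of an earlier use of (1.2) for this purpose.

## 2. Main Results.

For each $n$, let $X_{n,1},\dots,X_{n,n}$ be independent random variables in $[0,1]$ whose distribution functions satisfy

$$\sum_{j=1}^n F_{n,j}(t)=nt,\qquad 0\le t\le 1. \tag{2.1}$$

Let the random vector $(d_{n,1},\dots,d_{n,n})$ be independent of them, and define $W_n$ by (1.1).

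**THEOREM 2.1** (Ahmad and Lin (1981), Theorem 2.1). *Suppose that*

$$K=\sup_n\; n^2\max_{1\le j\le n}E\,d_{n,j}^4<\infty, \tag{2.2}$$

*and that for all $0\le s\le t\le 1$ there is a constant $L(s,t)$ with*

$$\sum_{j=1}^n d_{n,j}^2F_{n,j}(s)\{1-F_{n,j}(t)\}\xrightarrow{P}L(s,t). \tag{2.3}$$

*Then $W_n$ converges weakly to a centered Gaussian process $W$ with almost surely continuous paths and $\operatorname{cov}[W(s),W(t)]=L(s,t)$ for $s\le t$.*

**REMARK.** Condition (2.2) is equivalent to the original requirement of finite fourth moments and a finite limit superior. The further original hypothesis $\max_j|d_{n,j}|\xrightarrow{P}0$ follows from (2.2), as Ahmad and Lin observe.

**PROOF.** We drop the index $n$ from $d_{n,j}$, $X_{n,j}$ and $F_{n,j}$, and put $w(f,\delta)=\sup_{|t-s|\le\delta}|f(t)-f(s)|$. We use the standard criterion for convergence in $D[0,1]$ (Billingsley (1968), Theorems 15.1 and 15.5, with Prohorov's theorem). It states that if (a) the finite dimensional distributions of $W_n$ converge, and (b)

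$$\lim_{m\to\infty}\limsup_{n\to\infty}P[w(W_n,1/m)>\varepsilon]=0\quad\text{for every }\varepsilon>0, \tag{2.4}$$

then $W_n$ converges weakly to a continuous process having the limiting finite dimensional distributions.

(a) *Finite dimensional distributions.* Fix $t_1,\dots,t_r\in[0,1]$ and real $c_1,\dots,c_r$. The variables $\xi_j=\sum_l c_l\{I[X_j\le t_l]-F_j(t_l)\}$ are independent, centered and bounded by $C=\sum_l|c_l|$. With $\sigma_j^2=E\xi_j^2$, condition (2.3) gives

$$v_n=\sum_j d_j^2\sigma_j^2\xrightarrow{P}v=\sum_{k,l}c_kc_l\,L(t_k\wedge t_l,\,t_k\vee t_l).$$

Now $\xi_j$ and a $N(0,\sigma_j^2)$ variable have the same first two moments, and each has third absolute moment at most $2C^3$. By Taylor's formula, $|Ee^{iu\xi_j}-e^{-u^2\sigma_j^2/2}|\le C^3|u|^3$ for all real $u$. Condition on the weights and use $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$, valid in the closed unit disc. This yields

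$$\big|Ee^{i\sum_j d_j\xi_j}-Ee^{-v_n/2}\big|\le C^3\sum_jE|d_j|^3\le C^3K^{3/4}n^{-1/2}.$$

Since $\sum_jd_j\xi_j=\sum_lc_lW_n(t_l)$, and $Ee^{-v_n/2}\to e^{-v/2}$ by bounded convergence, $(W_n(t_1),\dots,W_n(t_r))$ has the required normal limit.

(b) *Tightness.* Only the law of $W_n$ matters, so we may take $X_j=F_j^{-1}(U_j)$, where the $U_j$ are uniform on $(0,1)$ and independent of each other and of the weights. Then $X_j\le t$ if and only if $U_j\le F_j(t)$. Put $V_j=1-2U_j$ and

$$\big(A_j(t),B_j(t)\big)=\begin{cases}\big(V_j,\;1-F_j(t)\big)&\text{if }U_j\le F_j(t),\\[2pt] \big(-F_j(t),\;V_j\big)&\text{if }U_j>F_j(t).\end{cases}$$

Let $A=\sum_jd_jA_j$, $B=\sum_jd_jB_j$ and $T=\sum_jd_jV_j$. The paths of $A$ and $B$ are right continuous.

**LEMMA 2.2.** *The process $A$ is a martingale, $B$ is a reverse martingale, and*

$$W_n(t)=A(t)+B(t)-T,\qquad 0\le t\le1. \tag{2.5}$$

**PROOF.** In both cases of the definition, $A_j(t)+B_j(t)-V_j=I[X_j\le t]-F_j(t)$. This gives (2.5).

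The average of $1-2u$ is $-x$ over $(x,1)$ and is $1-x$ over $(0,x)$. Hence, almost surely,

$$A_j(t)=E[V_j\mid U_j\wedge F_j(t)],\qquad B_j(t)=E[V_j\mid U_j\vee F_j(t)].$$

Let $\mathcal F_t$ be the completed $\sigma$-field generated by the weights and all the $U_j\wedge F_j(t)$, and define $\mathcal G_t$ likewise with $U_j\vee F_j(t)$. By independence, $A(t)=E[T\mid\mathcal F_t]$ and $B(t)=E[T\mid\mathcal G_t]$. Finally, $\mathcal F_t$ increases with $t$ and $\mathcal G_t$ decreases. ∎

**LEMMA 2.3.** *Under (2.1) and (2.2), for all integers $m,n\ge1$ and all $\varepsilon>0$,*

$$P[w(W_n,1/m)>8\varepsilon]\le\frac{K}{\varepsilon^4}\Big(\frac{24}{m}+\frac4n\Big). \tag{2.6}$$

**PROOF.** Divide $[0,1]$ into $m$ equal intervals, and let $[a,b]$ be one of them. Write $x=F_j(a)$, $y=F_j(b)$ and $p_j=y-x$, so that $\sum_jp_j=n/m$. The increments over $[a,b]$ are as follows.

| | $U_j\le x$ | $x<U_j\le y$ | $U_j>y$ |
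|---|---|---|---|
| $A_j(b)-A_j(a)$ | $0$ | $(1-U_j)-(U_j-x)$ | $-p_j$ |
| $B_j(b)-B_j(a)$ | $-p_j$ | $U_j-(y-U_j)$ | $0$ |

Fix either row and call its increment $\Delta_j$. The middle entry lies in $[-1,1]$ and occurs with probability $p_j$, so $E\Delta_j^4\le E\Delta_j^2\le p_j+p_j^2\le2p_j$. The $\Delta_j$ are centered, and independent of each other and of the weights. Also $Ed_j^2d_k^2\le K/n^2$ by the Cauchy–Schwarz inequality. Thus

$$
\begin{aligned}
E\Big(\sum_jd_j\Delta_j\Big)^4&=\sum_jEd_j^4\,E\Delta_j^4+3\sum_{j\ne k}E(d_j^2d_k^2)\,E\Delta_j^2\,E\Delta_k^2\\
&\le K\Big(\frac2{mn}+\frac{12}{m^2}\Big)=:q.
\end{aligned}\tag{2.7}
$$

Doob's inequality states that $P[\max_{i\le r}|N_i|>\varepsilon]\le\varepsilon^{-4}EN_r^4$ for a martingale $N_0,\dots,N_r$. Apply it to $A(t)-A(a)$ as $t$ rises from $a$ to $b$, and to $B(t)-B(b)$ as $t$ falls from $b$ to $a$. Right continuity extends it from finite sets of times to the whole interval, so

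$$P\Big[\sup_{a\le t\le b}|A(t)-A(a)|>\varepsilon\Big]\le \frac q{\varepsilon^4},\qquad P\Big[\sup_{a\le t\le b}|B(t)-B(b)|>\varepsilon\Big]\le \frac q{\varepsilon^4}.$$

There are $2m$ such events in all. If none occurs, then by (2.5) the oscillation of $W_n$ on each of the $m$ intervals is at most $4\varepsilon$, and hence $w(W_n,1/m)\le8\varepsilon$. The probability that at least one occurs is at most $2mq/\varepsilon^4$, which is the right side of (2.6). ∎

Inequality (2.6) implies (2.4), and the theorem is proved. ∎

**REMARK.** In Lemma 2.3, conditions (2.1) and (2.2) served only to bound the sums in (2.7). For constant weights with $\sum_jd_j^2=1$ and arbitrary distribution functions $F_j$ on $[0,1]$, the same lines give

$$P[w(W_n,1/m)>8\varepsilon]\le\varepsilon^{-4}\big\{24\,w(G_n,1/m)+4\max_jd_j^2\big\},\qquad G_n=\sum_jd_j^2F_j.$$

So the argument also proves the tightness part of the theorem for constant weights (Koul (2002), Section 2.2), in which $\max_j|d_j|\to0$ and $\lim_m\limsup_nw(G_n,1/m)=0$.

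The second theorem of Ahmad and Lin, their Theorem 2.6, needs no separate central limit theorem. The following statement contains it, and omits their higher order product condition (2.17) and their Lindeberg condition (2.18).

**THEOREM 2.4.** *In the setting of this section, suppose that (2.2) holds and that $d_{n,1}^2,\dots,d_{n,n}^2$ are pairwise uncorrelated for each $n$. Suppose also that for all $0\le s\le t\le1$,*

$$\sum_{j=1}^nE(d_{n,j}^2)\,F_{n,j}(s)\{1-F_{n,j}(t)\}\to L(s,t).$$

*Then the conclusion of Theorem 2.1 holds.*

**PROOF.** The sum in (2.3) has mean tending to $L(s,t)$ and variance at most $\sum_jEd_{n,j}^4\le K/n$. Chebyshev's inequality gives (2.3), and Theorem 2.1 applies. ∎
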